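# A Short Proof of Fujishige's Theorem on Optimal Independent Linkages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite directed graph with real arc weights and no negative cycle, together with matroids on two disjoint sets of its vertices. Fujishige proved that if an independent linkage has least weight for its size, then so does the linkage obtained by augmenting it along a shortest auxiliary path with the fewest arcs. We give a short, self-contained proof of this theorem and of the accompanying criteria for least weight and maximum size. The main step is to look at a single circuit and take the first minimum of the partial sums of the arc lengths. This step treats augmenting paths and negative cycles alike.

## 1. Introduction

The weighted independent linkage problem was posed and solved by S. Fujishige [7]. It contains the independent assignment problem of M. Iri and N. Tomizawa [8] and the weighted matroid intersection problem studied by E. L. Lawler [9]. The difficulty in all three is that a path or cycle in the auxiliary graph prescribes many exchanges, which are individually legal but need not be legal together. The proofs known to us deal with this in one of two ways.

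Proofs of the first kind start from a lemma saying that a triangular, or uniquely matched, system of exchanges is legal. They verify its hypothesis by forming several new cycles and adding up their lengths. A further matching lemma then compares the result with other solutions. This is the method of [7] and of A. Schrijver [10, Section 41.3]; see also [2], and [1, Section 4.2] for a recent use.

Proofs of the second kind carry a dual solution through the computation. The simplest that we know is A. Frank's weight-splitting proof for matroid intersection [6]. It uses the optimality criterion of the greedy algorithm, a lemma that suitable simultaneous exchanges preserve optimality in each matroid, a rule for updating the dual solution, and an induction over the iterations.

In the present paper we prove Theorems 1–4 of [7] in full from two short lemmas. Lemma 1 shows that an illegal path or cycle has a chord that yields a better one, or a negative cycle, with fewer arcs. Lemma 2 is the usual greedy bound. Nothing else in the two lists above is needed. There are no matchings and no summation over cycles. No dual solution is updated, and none has to be shown to survive an exchange. The theorems apply directly to any least-weight linkage, with no induction on its size.

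The statement of Lemma 1 is the analogue for linkages of [10, Lemma 41.5α], and Lemma 2 is standard duality as in [4, 6]. Our contribution is the proof of Lemma 1. Choosing an exchange by least value, with ties broken by position, is a device from Frank's exchange lemma [6], where the values come from a dual solution. We observe that the partial sums along the path or cycle itself will serve instead. They are available even when there is a negative cycle, so that no feasible potential exists. Taking the first minimum of partial sums is also familiar from the cycle lemma [3].

## 2. Definitions and Problem Formulation

We use the following elementary facts about a matroid with closure function $\mathrm{cl}$.

- **(M1)** Each element of a circuit lies in the closure of the other elements. If $Y\subseteq \mathrm{cl}(X)$, then $\mathrm{cl}(Y)\subseteq\mathrm{cl}(X)$.
- **(M2)** If $I$ is independent and $v\in\mathrm{cl}(I)-I$, then $v$ lies in the closure of $\{u\in I \mid v\notin\mathrm{cl}(I-u)\}$. (Together with $v$, this set is the fundamental circuit of $v$.)
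- **(M3)** An independent subset of $\mathrm{cl}(X)$ has at most $|X|$ elements.

Let $G=(V,A)$ be a finite directed graph with weights $w:A\to\mathbb R$. Paths and cycles are directed and do not repeat vertices. For a function $f$ and a set $X$, we write $f(X)$ for the sum of $f$ over $X$. As in [7], we assume throughout that **$G$ has no cycle of negative weight**, and that matroids $M_1,M_2$, with closure functions $\mathrm{cl}_1,\mathrm{cl}_2$, are given on **disjoint** sets $V_1,V_2\subseteq V$.

A *linkage* $L$ is a set of arc-disjoint paths from $V_1$ to $V_2$ with distinct initial vertices and distinct terminal vertices. We write $\partial_1L$ and $\partial_2L$ for these two sets of vertices, $\tilde L$ for the set of arcs used, and $w(L)$ for $w(\tilde L)$. The linkage is *independent* if $\partial_iL$ is independent in $M_i$ for $i=1,2$. An independent linkage is

- *extreme* if it has least weight among the independent linkages with the same number of paths;
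- *maximum* if no independent linkage has more paths;
- *optimal* if it is both.

The problem is to find an optimal independent linkage.

For $B\subseteq A$, let $\delta_B(v)$ be the number of arcs of $B$ leaving $v$ minus the number entering $v$. Let $\chi_J$ denote the indicator function of $J$. We need the usual decomposition of a flow [5].

- **(F)** Let $J_i\subseteq V_i$ for $i=1,2$. Then $\delta_B=\chi_{J_1}-\chi_{J_2}$ if and only if $B$ splits into arc-disjoint cycles and a linkage $L$ with $\partial_iL=J_i$ for $i=1,2$.

The "if" part is clear. For the converse, delete cycles until none remains, and then repeatedly delete a maximal path starting at an unused vertex of $J_1$.

## 3. Auxiliary Graph Associated with an Independent Linkage

Fix an independent linkage $L$ and put $I_i=\partial_iL$. The *auxiliary graph* $\bar G_L$ of [7] has the vertices of $G$, two new vertices $s,t$, and the following arcs:

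$$
\begin{aligned}
A_0&=A-\tilde L, \qquad L^*=\{\text{the reversals of the arcs of }\tilde L\},\\
A_1&=\{(u,v)\mid u\in I_1,\ v\in \mathrm{cl}_1(I_1)-I_1,\ v\notin\mathrm{cl}_1(I_1-u)\},\\
A_2&=\{(v,u)\mid u\in I_2,\ v\in \mathrm{cl}_2(I_2)-I_2,\ v\notin\mathrm{cl}_2(I_2-u)\},\\
S_1&=\{(s,v)\mid v\in V_1-\mathrm{cl}_1(I_1)\}\cup\{(u,s)\mid u\in I_1\},\\
S_2&=\{(v,t)\mid v\in V_2-\mathrm{cl}_2(I_2)\}\cup\{(t,u)\mid u\in I_2\}.
\end{aligned}
$$

An arc $a\in A_0$ has length $\ell(a)=w(a)$, the reversal of $a\in\tilde L$ has length $-w(a)$, and all other arcs have length zero. The construction is symmetric under reversing all arcs and interchanging $1$ with $2$ and $s$ with $t$.

Let $Q$ be a cycle or an $s$–$t$ path in $\bar G_L$. *Switching along* $Q$ turns $(\tilde L,I_1,I_2)$ into a triple $(B,J_1,J_2)$, each arc of $Q$ acting as follows (the vertices $s,t$ are ignored).

- An arc of $A_0$ is added to $\tilde L$. An arc of $L^*$ removes its original from $\tilde L$.
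- An arc of $A_1\cup S_1$ removes its tail from $I_1$ and adds its head.
- An arc of $A_2\cup S_2$ removes its head from $I_2$ and adds its tail.

The function $\delta_B-\chi_{J_1}+\chi_{J_2}$ is zero before the switch. Each arc of $Q$, whatever its type, raises it by one at the tail and lowers it by one at the head. Since $Q$ leaves each vertex of $V$ as often as it enters, the function is zero on $V$ after the switch as well.

By (F), $B$ therefore splits into a linkage $L'$ and cycles of $G$. In every such splitting $\partial_iL'=J_i$, and since the cycles have nonnegative weight,

$$
w(L')\le w(B)=w(L)+\ell(Q). \tag{3.1}
$$

Counting the arcs of $Q$ at $s$ shows that $|L'|=|L|$ if $Q$ is a cycle, and $|L'|=|L|+1$ if $Q$ is an $s$–$t$ path. We call $Q$ *legal* if $J_1$ and $J_2$ are independent, that is, if $L'$ is an independent linkage.

## 4. Fundamental Theorems

In both lemmas, $L$ is an arbitrary independent linkage.

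**Lemma 1.** *Let $Q$ be a cycle (resp. an $s$–$t$ path) in $\bar G_L$ that is not legal. Then $\bar G_L$ contains, with fewer arcs than $Q$, either*

*(a) a cycle (resp. an $s$–$t$ path) of length at most $\ell(Q)$, or*

*(b) a negative cycle.*

*Proof:* By symmetry we may assume that $J_1$ contains a circuit $Z$ of $M_1$. As $Q$ leaves $s$ at most once, at most one element of $Z$ lies outside $\mathrm{cl}_1(I_1)$, and hence none does, by (M1). So every element of the nonempty set $Z-I_1$ is the head of an arc of $Q$ in $A_1$. Call the arcs of $Q$ in $A_1$ with head in $Z$ *marked*.

Let $a_1,\dots,a_k$ be the arcs of $Q$ in order, starting anywhere if $Q$ is a cycle, and put

$$h_i=\ell(a_1)+\dots+\ell(a_i).$$

**Let $a_i=(u,v)$ be the first marked arc at which $h$ takes its least value over the marked arcs.**

Since $v\notin\mathrm{cl}_1(I_1-u)$, (M1) gives another element $v'\in Z$ outside $\mathrm{cl}_1(I_1-u)$. We have $v'\ne u$ because $u\notin J_1$, and so $v'\notin I_1$. Thus $(u,v')\in A_1$, and $v'$ is the head of a marked arc $a_j$ with $j\ne i$. The arcs $a_i$ and $(u,v')$ both have length zero.

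If $j>i$, then $h_j\ge h_i$. Replacing $a_i,\dots,a_j$ by $(u,v')$ reduces the number of arcs of $Q$ and changes its length by $h_i-h_j\le0$. This gives (a).

If $j<i$, then $h_j>h_i$. The arcs $a_{j+1},\dots,a_{i-1},(u,v')$ form a cycle with $i-j<k$ arcs and length $h_i-h_j<0$. This gives (b). Q.E.D.

**Lemma 2.** *Suppose that $\bar G_L$ has no negative cycle, and let $\lambda$ be a real number such that every $s$–$t$ path in $\bar G_L$ has length at least $\lambda$. Then every independent linkage $K$ with $m=|K|-|L|\ge0$ satisfies*

$$w(K)\ge w(L)+m\lambda .$$

*Proof:* Add an arc $(t,s)$ of length $-\lambda$. This creates no negative cycle, so we may define $p(v)$ as the least length of a walk, possibly without arcs, that ends at $v$. Then

$$p(v)-p(u)\le\ell(a)\quad\text{for every arc } a=(u,v), \tag{4.1}$$

and in particular $p(t)-p(s)\ge\lambda$.

Put $q(v)=p(v)-p(s)$ for $v\in V_1$. By (4.1), $q\ge0$ on $I_1$, $q\le0$ outside $\mathrm{cl}_1(I_1)$, and $q(u)\ge q(v)$ for $(u,v)\in A_1$. So by (M2), for each $\theta>0$ the set $X_\theta=\{v\in V_1\mid q(v)\ge\theta\}$ lies in $\mathrm{cl}_1(I_1\cap X_\theta)$. Now (M3) gives

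$$q(\partial_1K)\le\int_0^\infty|\partial_1K\cap X_\theta|\,d\theta\le\int_0^\infty|I_1\cap X_\theta|\,d\theta=q(I_1).$$

This is the first of the inequalities

$$p(\partial_1K)-p(I_1)\le m\,p(s),\qquad p(\partial_2K)-p(I_2)\ge m\,p(t), \tag{4.2}$$

and the second follows by symmetry, with $-p$ in place of $p$.

For $a=(u,v)\in A$, (4.1) shows that $w(a)+p(u)-p(v)$ is nonnegative if $a\notin\tilde L$ and nonpositive if $a\in\tilde L$. Its sum over $\tilde K$ is therefore at least its sum over $\tilde L$. The terms in $p$ telescope along each path, so

$$w(K)+p(\partial_1K)-p(\partial_2K)\ \ge\ w(L)+p(I_1)-p(I_2).$$

With (4.2), this yields $w(K)-w(L)\ge m\,(p(t)-p(s))\ge m\lambda$. Q.E.D.

The theorems below are numbered as in [7]. We include the converses in Theorems 1 and 4.

**Theorem 1.** *An independent linkage $L$ is extreme if and only if $\bar G_L$ has no negative cycle.*

*Proof:* If there are negative cycles, one with the fewest arcs is legal by Lemma 1. By (3.1), switching along it gives a lighter independent linkage of the same size. If there are none, apply Lemma 2 with $m=0$ and any sufficiently small $\lambda$. Q.E.D.

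**Theorem 2.** *Let $L$ be an extreme independent linkage with $r$ paths, and suppose that $\bar G_L$ has an $s$–$t$ path. Among the $s$–$t$ paths of least length, let $P$ be any one with the fewest arcs. Then the arc set $B$ obtained by switching along $P$ splits into an independent linkage $L'$ with $r+1$ paths and a possibly empty set of arc-disjoint cycles.*

*Proof:* The choice of $P$ excludes alternative (a) of Lemma 1, and Theorem 1 excludes (b). Hence $P$ is legal, and Section 3 supplies the splitting. Q.E.D.

**Theorem 3.** *Under the assumptions of Theorem 2, and for every such splitting, $L'$ is extreme and the cycles have total weight zero.*

*Proof:* Let $K$ be any independent linkage with $r+1$ paths. By Theorem 1, Lemma 2 applies with $\lambda=\ell(P)$. Together with (3.1), it gives

$$w(L')\le w(B)=w(L)+\ell(P)\le w(K).$$

So $L'$ is extreme. Taking $K=L'$ gives $w(B)=w(L')$. Q.E.D.

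**Theorem 4.** *An independent linkage $L$ is maximum if and only if $\bar G_L$ has no $s$–$t$ path.*

*Proof:* Neither condition involves the weights, so we may take $w=0$. Then $L$ is extreme. If there is an $s$–$t$ path, Theorem 2 gives a larger independent linkage. If there is none, Lemma 2 with $\lambda=1$ shows that $m>0$ is impossible. Q.E.D.

**Remark 1.** The max-min formula of [7, Remark 2] follows in the usual way. Call $(U_1,D,U_2)$, with $U_i\subseteq V_i$ and $D\subseteq A$, a *cut* if every path from $V_1$ to $V_2$ starts in $U_1$, uses an arc of $D$, or ends in $U_2$. If $\rho_i$ is the rank function of $M_i$, every independent linkage $L$ clearly satisfies

$$|L|\le\rho_1(U_1)+|D|+\rho_2(U_2).$$

For a maximum $L$, let $R$ be the set of vertices reachable from $s$ in $\bar G_L$, so that $t\notin R$. Take $U_1=V_1-R$ and $U_2=V_2\cap R$, and let $D$ consist of the arcs of $A$ leaving $R$. This is a cut. No auxiliary arc leaves $R$, so (M2) gives $\rho_i(U_i)=|I_i\cap U_i|$. For the same reason, $D\subseteq\tilde L$ and no arc of $\tilde L$ enters $R$. Each path of $L$ is thus counted exactly once on the right-hand side, and equality holds.

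## 5. Algorithm for Finding an Optimal Independent Linkage

In the notation above, Fujishige's algorithm reads as follows.

0° Start with the empty linkage $L$.

1° Form $\bar G_L$. If it has no $s$–$t$ path, stop and return $L$.

2° Among the $s$–$t$ paths of least length, choose one with the fewest arcs, and switch along it.

3° Split the resulting arc set into a linkage and cycles by (F). Replace $L$ by this linkage and return to 1°.

The empty linkage is extreme. By Theorems 2 and 3, each round adds one path and keeps $L$ independent and extreme. The algorithm therefore stops after at most $\min\{|V_1|,|V_2|\}$ augmentations, and by Theorem 4 the linkage returned is optimal.

**Remark 2.** The primal method mentioned in [7, Remark 6] needs no further argument. Start from any maximum independent linkage, and repeatedly switch along a negative cycle with the fewest arcs, discarding the cycles of $G$ that split off. By the proof of Theorem 1, each step preserves independence and size and lowers the weight. The process is thus finite, and by Theorem 1 it ends at an optimal independent linkage.
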